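\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent{\bf Proof.}\ }{\qquad$\Box$\medskip}
\newcommand{\C}{{\mathbb C}}
\newcommand{\CH}{{\mathbb C}_{\rm H}}
\newcommand{\ER}{\exists{\mathbb R}}
\newcommand{\T}{{\cal T}}
\newcommand{\I}{{\cal I}}
\newcommand{\rad}{\operatorname{rad}}
\renewcommand{\succeq}{\succcurlyeq}
\renewcommand{\preceq}{\preccurlyeq}

\begin{document}

\begin{center}
{\LARGE Ranks and inertias of $A-BXB^*$ subject to several linear matrix inequalities: exact formulas for two,\\[1mm] $\ER$-completeness for three}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} {\small
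Tian determined the extremal ranks and inertias of the Hermitian function $A_1-B_1XB_1^*$ subject to one linear matrix inequality $B_2XB_2^*\succeq A_2$, and asked for the same values subject to several. For two inequalities, of equal or opposite directions, we determine every attainable inertia. These inertias are the integer points of an explicit polygon with at most five sides, computable in polynomial time. No rank or strict feasibility assumption is needed. For three inequalities we prove that the decision problems for the minimal rank, the maximal positive index and the minimal negative index are complete for the existential theory of the reals, and hence NP-hard, even when every $B_j$ is an identity matrix.

\medskip
\noindent{\em Key Words}: rank; inertia; LMI; L\"owner partial ordering; Hermitian pencil; higher-rank numerical range; existential theory of the reals

\medskip
\noindent{\em Mathematics Subject Classifications}: 15A39; 15A60; 15B57; 68Q17; 90C22}

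\section{Introduction}

The following notation is used in all sections.
\begin{enumerate}
\item[] $\CH^n$ is the space of Hermitian matrices of order $n$, with the L\"owner ordering $\succeq$.

\item[] $r(A)$, ${\mathscr R}(A)$, ${\mathscr N}(A)$ and $A^\dag$ are the rank, range, null space and Moore--Penrose inverse of $A$, and $E_A=I-AA^\dag$.

\item[] A Hermitian matrix $G$ is identified with the form $G(x,y)=x^*Gy$, and $G[x]=G(x,x)$. Its inertia is the pair $(i_+(G),i_-(G))$ counting its positive and negative eigenvalues.

\item[] $G|_S$ is the restriction of the form $G$ to a subspace $S$. Its radical is $\rad(G|_S)=\{x\in S: G(x,S)=0\}$. If $G\succeq0$ on $S$, this equals $\{x\in S:G[x]=0\}$.

\item[] $\Pi_S$ is the orthogonal projector whose \emph{null space} is $S$.

\item[] For subspaces $S$ and $V$, we put
$\pi_\pm(G,V;S)=i_\pm(G|_{S\cap V})+\dim S-\dim(S\cap V)$.
\end{enumerate}

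Let $A_j\in\CH^{m_j}$ and $B_j\in\C^{m_j\times n}$ be given, and put
\[
\phi(X)=A_1-B_1XB_1^*,\qquad X\in\CH^n .
\]
The main theorem of Tian \cite[Theorem 3.3]{T13} gives the maxima and minima of $r(\phi(X))$ and $i_\pm(\phi(X))$ subject to the single linear matrix inequality (LMI) $B_2XB_2^*\succeq A_2$. That paper closes by asking for these six values on the set
\begin{equation}\label{T}
\T=\{X\in\CH^n:\ B_jXB_j^*\succeq A_j,\ j=2,\dots,k\}.
\end{equation}
We treat this question through three problems.

\begin{problem}\label{P1}{\rm
For two LMIs in (\ref{T}), find all inertias attained by $\phi$ on $\T$.}
\end{problem}

\begin{problem}\label{P2}{\rm
Find all inertias attained by $\phi$ on
\begin{equation}\label{Tp}
\T'=\{X\in\CH^n:\ B_2XB_2^*\succeq A_2,\ B_3XB_3^*\preceq A_3\}.
\end{equation}}
\end{problem}

\begin{problem}\label{P3}{\rm
For three or more LMIs in (\ref{T}), determine the complexity of computing the six extremal values.}
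\end{problem}

Theorems \ref{main} and \ref{opp} solve the first two problems. Two LMIs of type $\preceq$ reduce to Problem \ref{P1} by a change of signs. Both theorems contain the one-inequality problem, as the case $A_3=0$, $B_3=0$. Two new features appear in Problem \ref{P1}: the answer depends on a whole pencil of forms, and the maximum of $i_+$ and the minimum of $i_-$ need not be attained together. For Problem \ref{P3}, three of the six values have elementary formulas for every $k$. Theorem \ref{hard} shows that the other three are intractable from three LMIs on, unless ${\rm P}=\ER$.

The closest earlier results known to us are these.
\begin{enumerate}
\item[(i)] The extremal ranks and inertias of $\phi$ are known without constraints \cite{T10}, under one equation $B_2XB_2^*=A_2$ \cite{LT}, under two such equations \cite{T13b}, and under one LMI \cite{T13}.

\item[(ii)] Stott \cite{St} describes the maximal lower bounds of two matrices in the L\"owner ordering. Humeniuk et al.\ \cite{Hu} compute minimal upper bounds of finitely many matrices. These results concern extremality in the ordering rather than in rank.

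\item[(iii)] Li and Sze \cite{LS} determine the largest subspace on which two Hermitian forms both vanish, following Woerdeman's convexity theorem \cite{W} for higher-rank numerical ranges. Their theorem is the main outside ingredient of Section 3.

\item[(iv)] Hardness is known for other rank problems, such as positive semi-definite completion \cite{ELV} and decomposition into a low-rank and a diagonal matrix \cite{TVX}. In Theorem \ref{hard} the only constraints are three L\"owner lower bounds on $X$.
\end{enumerate}

We shall use the known identity (see \cite{T10})
\begin{equation}\label{bord}
i_\pm\begin{bmatrix}G&F\\F^*&0\end{bmatrix}=r(F)+i_\pm(G|_{{\mathscr N}(F^*)}).
\end{equation}
It also converts each restricted inertia below into the inertia of a block matrix. The next two lemmas are standard; part (c) of the first is a form of Finsler's lemma.

\begin{lemma}\label{count}
Let $G$ be a Hermitian form on $S$, let $V$ be a subspace, and let $P\succeq0$ be a form on $S$ with radical $S\cap V$.
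\begin{enumerate}
\item[{\rm(a)}] If $W\subseteq S$ and $G\succeq0$ on $W\cap V$, then
\[
\dim W\le\pi_+(G,V;S)+\dim\rad(G|_{W\cap V}).
\]
There are subspaces $W\subseteq S$ of every dimension up to $\pi_+(G,V;S)$ with $G\succ0$ on $W\cap V$.

\item[{\rm(b)}] $i_+(G+\tau P)=\pi_+(G,V;S)$ for all large $\tau$.

\item[{\rm(c)}] Suppose that $G\succeq0$ on $S\cap V$ and that $N=\rad(G|_{S\cap V})$ satisfies $G(N,S)=0$. Then, for all large $\tau$, $G+\tau P$ is positive semi-definite on $S$ with radical $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The codimension of $W\cap V$ in $W$ is at most that of $S\cap V$ in $S$, and $r(G|_{W\cap V})\le i_+(G|_{S\cap V})$. This gives the inequality in (a). For existence, take subspaces of $W_0$, the sum of a maximal positive subspace of $S\cap V$ and a complement of $S\cap V$ in $S$.

A Schur complement shows that $G+\tau P\succ0$ on $W_0$ for large $\tau$. The reverse inequality in (b) follows from (a). In (c), $N$ lies in the radical of $G+\tau P$, and (b) gives $i_+(G+\tau P)=\dim S-\dim N$.
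\end{proof}

\begin{lemma}\label{extend}
Let a Hermitian form of inertia $(p',q')$ be given on a subspace of codimension $f$ in a space of dimension $d$. The inertias of its Hermitian extensions are exactly the integer pairs $(p,q)$ with
\[
p'\le p\le p'+f,\qquad q'\le q\le q'+f,\qquad p+q\le d.
\]
\end{lemma}

\begin{proof}
Necessity is interlacing. Conversely, put $t=\max\{0,p-p'+q-q'-f\}$. This number is at most $p-p'$, at most $q-q'$, and at most the nullity of the given form. Diagonalize that form, and pair $t$ of its null coordinates with $t$ new coordinates in blocks $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. On the other $f-t$ new coordinates put a diagonal form of inertia $(p-p'-t,\,q-q'-t)$.
\end{proof}

\begin{lemma}[{\cite[Theorems 2.2 and 3.1]{LS}}]\label{LiSze}
Two Hermitian forms $G,G'$ on a finite-dimensional complex space vanish on a common subspace of dimension $\ell$ if and only if $\lambda G+\mu G'$ has at least $\ell$ nonnegative eigenvalues for all real $\lambda,\mu$.
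\end{lemma}

The class $\ER$ consists of the decision problems that reduce in polynomial time to the solvability over ${\mathbb R}$ of a system of polynomial equations and inequalities with integer coefficients. It contains NP; see \cite{Ma} for an exposition.

\begin{lemma}[Mn\"ev \cite{Mn}, Shor \cite{Sh}]\label{Mnev}
The following problem, realizability of simple order types, is $\ER$-complete. Given a sign $\pm1$ for each triple $1\le a<b<c\le\nu$, decide whether there are points $\xi_1,\dots,\xi_\nu\in{\mathbb R}^2$ for which every determinant
$\det\left[\begin{smallmatrix}1&1&1\\ \xi_a&\xi_b&\xi_c\end{smallmatrix}\right]$
is nonzero and has the given sign.
\end{lemma}

Section 2 rewrites the problems in terms of forms on subspaces and treats the three elementary values. Sections 3 and 4 solve Problems \ref{P1} and \ref{P2}. Section 5 studies the solutions $X$ themselves and settles Problem \ref{P3}.

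\section{Reduced forms of $A-BXB^*$ and of the LMIs, and their properties}

The matrix $H$ in the next lemma is the special solution used in \cite[Section 2]{T13}. The numbers $\gamma_\pm$ are the unconstrained minimal indices found in \cite{T10}.

\begin{lemma}\label{red}
Let $A\in\CH^m$, $B\in\C^{m\times n}$ and $M=\left[\begin{smallmatrix}A&B\\B^*&0\end{smallmatrix}\right]$. Define
\begin{gather*}
H=B^\dag\big[A-AE_B(E_BAE_B)^\dag E_BA\big](B^\dag)^*,\\
V=B^*{\mathscr N}(E_BA),\qquad \gamma_\pm=r[A,B]-i_\mp(M).
\end{gather*}
\begin{enumerate}
\item[{\rm(a)}] $i_\pm(A-BXB^*)=\gamma_\pm+i_\pm((H-X)|_V)$ for all $X\in\CH^n$, and $\gamma_++\gamma_-+\dim V=r[A,B]$.

\item[{\rm(b)}] If $BXB^*\succeq A$ is consistent, then $V={\mathscr R}(B^*)$, and the LMI is equivalent to $X\succeq H$ on $V$. The same holds with $\preceq$.
\end{enumerate}
\end{lemma}

\begin{proof}
A unitary change of basis in $\C^m$ does not alter $H$, $V$ or $\gamma_\pm$. So we may assume
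\[
B=\begin{bmatrix}B_0\\0\\0\end{bmatrix},\qquad
A=\begin{bmatrix}A_{11}&A_{12}&A_{13}\\A_{12}^*&A_{22}&0\\A_{13}^*&0&0\end{bmatrix},
\]
where $B_0$ has full row rank and $A_{22}$ is nonsingular. Then $B_0HB_0^*=A_{11}-A_{12}A_{22}^{-1}A_{12}^*$ and $V=B_0^*{\mathscr N}(A_{13}^*)$. Eliminating $A_{22}$ and applying (\ref{bord}) gives
\[
i_\pm(A-BXB^*)=i_\pm(A_{22})+r(A_{13})+i_\pm((H-X)|_V).
\]
Also $r[A,B]=r(B)+r(A_{22})+r(A_{13})$, $i_\mp(M)=r(B)+i_\mp(A_{22})$ and $\dim V=r(B)-r(A_{13})$. This proves (a). Consistency in (b) forces $\gamma_+=0$ (respectively $\gamma_-=0$), and hence $A_{13}=0$. So (b) follows from (a).
\end{proof}

From now on each LMI is assumed to be consistent by itself. Let $H_j,V_j,M_j$ be the objects that Lemma \ref{red} attaches to $(A_j,B_j)$, and let $\gamma_\pm$ refer to $(A_1,B_1)$. Put
\[
U=V_1,\qquad d=\dim U,\qquad G_j=H_1-H_j,\qquad Z=H_1-X.
\]
Then
\begin{equation}\label{dict}
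i_\pm(\phi(X))=\gamma_\pm+i_\pm(Z|_U),\qquad
B_jXB_j^*\succeq A_j\iff Z\preceq G_j\text{ on }V_j,
\end{equation}
and likewise for the reversed LMI. We call $Z$ feasible when $X$ is. Let $\I(\T)$ be the set of inertias of $Z|_U$ for $X\in\T$, and define $\I(\T')$ in the same way. The inertias of $\phi$ are obtained by translating these sets by $(\gamma_+,\gamma_-)$.

\begin{lemma}\label{easy}
Let $\T$ be as in {\rm(\ref{T})}, with any $k$.
\begin{enumerate}
\item[{\rm(a)}] If $(p',q')\in\I(\T)$, then $\I(\T)$ contains every integer pair $(p,q)$ with $0\le p\le p'$, $q\ge q'$ and $p+q\le d$.

\item[{\rm(b)}] $\T$ is nonempty, and on $\T$
\begin{gather*}
\max r(\phi)=r[A_1,B_1],\qquad \max i_-(\phi)=i_-(M_1),\qquad \min i_+(\phi)=\gamma_+,\\
\min r(\phi)=\gamma_++\min i_-(\phi).
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
Subtracting a positive semi-definite matrix from $Z$ preserves feasibility. We can therefore lower the eigenvalues of $Z|_U$ independently. Keep the $p$ largest, make the $q$ smallest negative, and lower the others, which are nonnegative, to zero. This proves (a).

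For large $\tau$ the form $Z=-\tau I$ is feasible, so $(0,d)\in\I(\T)$. Together with (a) and Lemma \ref{red}(a), this gives (b).
\end{proof}

In particular, this elementary argument confirms Conjecture 3.5 of \cite{T13}, which asserts that $\T\ne\emptyset$.

For two LMIs we need some further subspaces. For $j=2,3$ put $U_j=U\cap V_j$ and $K_j=\rad(G_j|_{U_j})$. Define
\begin{equation}\label{K}
K=\{x\in U_2\cap U_3:\ G_2(x,v_2)+G_3(x,v_3)=0\text{ for all }v_j\in V_j\text{ with }v_2+v_3\in U\},
\end{equation}
and $\kappa=\dim K$. Taking $v_2=0$ or $v_3=0$ shows that $K\subseteq K_2\cap K_3$.

\section{Ranks and inertias of $A_1-B_1XB_1^*$ subject to $B_2XB_2^*\succeq A_2$ and $B_3XB_3^*\succeq A_3$}

We first put the theorem of Li and Sze in the form needed here. The case $\ell=1$ is the Hermitian version of Yuan's lemma \cite{Y}.

\begin{lemma}\label{two}
Let $G,G'$ be Hermitian forms on $S$ with $i_+(tG+(1-t)G')\ge\ell$ for all $t\in[0,1]$. Then both are positive definite on a common subspace of dimension $\ell$.
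\end{lemma}

\begin{proof}
Assume $\ell\ge1$. By compactness, the $\ell$th largest eigenvalue of $tG+(1-t)G'$ is at least some $\varepsilon>0$ on $[0,1]$. On $S\oplus\C^\ell\oplus\C^\ell$ consider the forms
\[
(G-\varepsilon I)\oplus(-I)\oplus0,\qquad (G'-\varepsilon I)\oplus0\oplus(-I).
\]
Their combination with coefficients $\lambda,\mu$ has at least $\ell$ nonnegative eigenvalues. These come from the first block if $\lambda,\mu>0$, and from one of the other blocks otherwise. By Lemma \ref{LiSze}, both forms vanish on a subspace of dimension $\ell$. Its vectors $(x,y,z)$ satisfy
\[
G[x]=\varepsilon\|x\|^2+\|y\|^2,\qquad G'[x]=\varepsilon\|x\|^2+\|z\|^2 .
\]
Hence its projection to $S$ is injective, and the image is the required subspace.
\end{proof}

Write $\{j,j'\}=\{2,3\}$ and $G(t)=tG_2+(1-t)G_3$. Define
\begin{gather}
a_j=\pi_+(G_j,V_j;U),\qquad e_j=\pi_+(G_{j'},V_{j'};K_j),\qquad
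c=\min_{0<t<1}\pi_+(G(t),V_2\cap V_3;U),\label{inv}\\
\alpha=\min\{a_2,\,a_3,\,c\},\qquad \beta=\min\{a_2+e_2,\ a_3+e_3,\ c\}.\notag
\end{gather}

\begin{theorem}\label{main}
Let $\T$ be the set of common Hermitian solutions of the consistent LMIs $B_2XB_2^*\succeq A_2$ and $B_3XB_3^*\succeq A_3$. For integers $p,q$, there is an $X\in\T$ such that $\phi(X)$ has inertia $(\gamma_++p,\,\gamma_-+q)$ if and only if
\begin{equation}\label{poly}
0\le p\le\alpha,\qquad q\ge d-\kappa-\beta,\qquad p-q\le a_2+a_3+\kappa-d,\qquad p+q\le d.
\end{equation}
The extremal values on $\T$ are
\begin{align*}
\max r(\phi)&=r[A_1,B_1],& \min r(\phi)&=r[A_1,B_1]-\kappa-\beta,\\
\max i_+(\phi)&=r[A_1,B_1]-i_-(M_1)+\alpha,& \min i_+(\phi)&=r[A_1,B_1]-i_-(M_1),\\
\max i_-(\phi)&=i_-(M_1),& \min i_-(\phi)&=i_-(M_1)-\kappa-\beta.
\end{align*}
In particular:
\begin{enumerate}
\item[{\rm(a)}] some $X\in\T$ satisfies $B_1XB_1^*=A_1$ if and only if $\kappa+\beta=r[A_1,B_1]$;
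\item[{\rm(b)}] some $X\in\T$ satisfies $B_1XB_1^*\preceq A_1$ if and only if $\kappa+\beta=i_-(M_1)$;
\item[{\rm(c)}] some $X\in\T$ satisfies $B_1XB_1^*\prec A_1$ if and only if $\gamma_++\alpha=m_1$;
\item[{\rm(d)}] every $X\in\T$ satisfies $B_1XB_1^*\succeq A_1$ if and only if $\gamma_+=\alpha=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
With $w=d-q$, the system (\ref{poly}) reads
\begin{equation}\label{pw}
0\le p\le\alpha,\qquad p\le w\le\kappa+\beta,\qquad p+w\le\kappa+a_2+a_3.
\end{equation}
Since $K$ lies in the radical of $G(t)|_{U_2\cap U_3}$, we have $\kappa+\beta\le\kappa+c\le d$.

\smallskip
\emph{Necessity.} Let $Z$ be feasible and let $Z|_U$ have inertia $(p,q)$. Let $W_+$ be a maximal positive subspace of $Z|_U$. Put $R=\rad(Z|_U)$ and $W=W_+\oplus R$, so that $\dim W=w$. By (\ref{dict}), $G_j\succ0$ on $W_+\cap V_j$, and $G(t)\succ0$ on $W_+\cap V_2\cap V_3$. Lemma \ref{count}(a) gives $p\le\alpha$.

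On $W\cap V_j$ we have $G_j\succeq Z\succeq0$. Put $R_j=\rad(G_j|_{W\cap V_j})$. A vector $x\in R_j$ satisfies $Z[x]=(G_j-Z)[x]=0$. Hence $x\in R$. Since $G_j-Z\succeq0$ on $V_j$, also
\[
G_j(x,v)=Z(x,v)\qquad\text{for all }v\in V_j.
\]
As $Z(x,U)=0$, it follows that
\begin{equation}\label{RK}
R_j\subseteq R\cap K_j,\qquad R_2\cap R_3\subseteq K.
\end{equation}
The forms $G_{j'}|_{R_j\cap V_{j'}}$ and $G(t)|_{W\cap V_2\cap V_3}$, $0<t<1$, are positive semi-definite with radical $R_2\cap R_3$. Three applications of Lemma \ref{count}(a) now give
\[
w\le a_j+\dim R_j,\qquad \dim R_j\le e_j+\kappa,\qquad w\le c+\kappa.
\]
Thus $w\le\kappa+\beta$. Finally, by (\ref{RK}),
\[
w-p=\dim R\ge\dim R_2+\dim R_3-\kappa\ge2w-a_2-a_3-\kappa,
\]
which is the last inequality of (\ref{pw}).

\smallskip
\emph{Sufficiency.} Assume (\ref{pw}), and put
\[
s=\max\{p,\,w-\kappa\},\qquad s_j=\max\{0,\,s-a_j\},\qquad \ell=s-s_2-s_3.
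\]
Then $s\le\beta$, so $s_j\le e_j$. Also $p+s\le a_2+a_3$. The number $\ell$ is one of $s$, $a_2$, $a_3$ and $a_2+a_3-s$, so $\ell\ge p$. We construct a feasible $Z$ in three steps.

\smallskip
\emph{Step 1: splitting off null vectors.} By Lemma \ref{count}(a), choose $F_j\subseteq K_j$ of dimension $s_j$ with $G_{j'}\succ0$ on $F_j\cap V_{j'}$. Choose a complement $T_j$ of $U_j$ in $U$ that contains a complement of $F_{j'}\cap U_j$ in $F_{j'}$. Then
\begin{equation}\label{Fsplit}
F_{j'}=(F_{j'}\cap U_j)\oplus(F_{j'}\cap T_j).
\end{equation}
For $\tau>0$ define a form on $U$ by
\[
\Gamma_j^\tau[u+v]=G_j[u]+\tau\|v\|^2,\qquad u\in U_j,\ v\in T_j.
\]
It has positive index $a_j$ and radical $K_j$. By (\ref{Fsplit}), it is positive definite on $F_{j'}$, and the subspace
\[
U^\circ=\{x\in U:\ \Gamma_2^\tau(F_3,x)=0,\ \Gamma_3^\tau(F_2,x)=0\}
\]
does not depend on $\tau$. Note that $K\subseteq U^\circ$.

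Given $x\in U$, subtract its $\Gamma_3^\tau$-orthogonal projection onto $F_2$ and its $\Gamma_2^\tau$-orthogonal projection onto $F_3$. The result lies in $U^\circ$, because $F_j\subseteq\rad\Gamma_j^\tau$. Moreover, if $x_2+x_3\in U^\circ$ with $x_j\in F_j$, then $\Gamma_{j'}^\tau[x_j]=0$, so $x_j=0$. Therefore
\[
U=F_2\oplus F_3\oplus U^\circ,
\]
and this sum is orthogonal for both forms.

\smallskip
\emph{Step 2: a common positive subspace.} Put $\Gamma^\tau(t)=t\Gamma_2^\tau+(1-t)\Gamma_3^\tau$ and
\[
O_\tau=\{t\in[0,1]:\ i_+(\Gamma^\tau(t)|_{U^\circ})\ge\ell\}.
\]
These sets are open in $[0,1]$ and increase with $\tau$. They contain both endpoints, since $i_+(\Gamma_j^\tau|_{U^\circ})=a_j-s_{j'}\ge\ell$.

Fix $0<t<1$. The coefficient of $\tau$ in $\Gamma^\tau(t)$ is positive semi-definite with radical $U_2\cap U_3$, and $\Gamma^\tau(t)=G(t)$ on that subspace. By Lemma \ref{count}(b), for large $\tau$,
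\[
i_+(\Gamma^\tau(t)|_{U^\circ})=i_+(\Gamma^\tau(t))-s_2-s_3\ge c-s_2-s_3\ge\ell.
\]
So the sets $O_\tau$ cover $[0,1]$, and by compactness one of them equals $[0,1]$. Fix such a $\tau$. Lemma \ref{two} gives $W_+\subseteq U^\circ$ of dimension $\ell$ on which both $\Gamma_j^\tau$ are positive definite. In particular $W_+\cap K=\{0\}$. Put
\[
R=F_2\oplus F_3\oplus K,\qquad W=W_+\oplus R.
\]
Then $\dim W=s+\kappa\ge w$, and $\Gamma_j^\tau|_W$ is positive semi-definite with radical $F_j\oplus K$.

\smallskip
\emph{Step 3: the feasible form.} Choose bases of $F_2$, $F_3$ and $K$. To each basis vector $x$ attach a linear functional $\lambda_x$ by
\begin{align*}
\lambda_x(u+v_j)&=G_j(x,v_j)&&\text{if }x\in F_j,\\
\lambda_x(u+v_2+v_3)&=G_2(x,v_2)+G_3(x,v_3)&&\text{if }x\in K,
\end{align*}
where $u\in U$ and $v_j\in V_j$. The first is well defined because $F_j\subseteq K_j$, and the second by (\ref{K}). Extend each $\lambda_x$ to $\C^n$.

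Write $\C^n=R\oplus R'$ with $W_+\subseteq R'$. Every $\lambda_x$ vanishes on $R$. Hence there is a Hermitian form $Z_0$ with $Z_0(x,\cdot)=\lambda_x$ for the chosen basis vectors, and $Z_0=\varepsilon I$ on $R'$. It satisfies
\[
Z_0(R,U)=0,\qquad (G_j-Z_0)(F_j\oplus K,\,V_j)=0.
\]
For small $\varepsilon>0$, the form $\Gamma_j^\tau-Z_0$ is positive semi-definite on $W$ with radical $F_j\oplus K$. So is its restriction to $W\cap V_j$, which is $(G_j-Z_0)|_{W\cap V_j}$. Apply Lemma \ref{count}(c) with $S=V_j$, $V=W$ and $P=\Pi_W$. It shows that, for large $\sigma$,
\[
Z=Z_0-\sigma\Pi_W\preceq G_j\quad\text{on }V_j,\qquad j=2,3.
\]
This feasible $Z$ is positive definite on $W_+$ and positive semi-definite on $W$. Thus $i_+(Z|_U)\ge p$ and $i_-(Z|_U)\le q$. Lemma \ref{easy}(a) gives $(p,q)\in\I(\T)$.

\smallskip
\emph{Extremal values.} Lemma \ref{count}(a) gives $e_2\le a_3$, so $\beta\le a_2+a_3$. Hence $(p,w)=(\alpha,\alpha)$ and $(p,w)=(0,\kappa+\beta)$ both satisfy (\ref{pw}). The six formulas follow from this and Lemma \ref{easy}(b), using $\gamma_-+d=i_-(M_1)$. Statements (a)--(d) are read off from the formulas.
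\end{proof}

\section{Ranks and inertias of $A_1-B_1XB_1^*$ subject to $B_2XB_2^*\succeq A_2$ and $B_3XB_3^*\preceq A_3$}

We begin with an interval in the L\"owner ordering.

\begin{lemma}\label{interval}
Let $Z^-\preceq Z^+$ be forms on $S$. Let $Y^\pm$ be their restrictions to a subspace $U$, and put $\rho=\dim U-\dim(\rad Y^+\cap\rad Y^-)$. Every integer pair $(p,q)$ with
\[
i_+(Y^-)\le p\le i_+(Y^+),\qquad i_-(Y^+)\le q\le i_-(Y^-),\qquad p+q\le\rho
\]
is the inertia of $Z|_U$ for some $Z$ with $Z^-\preceq Z\preceq Z^+$. Moreover, $i_+(Y^+)+i_-(Y^-)\ge\rho$.
\end{lemma}

\begin{proof}
Use a basis of $S$ that begins with a basis of $U$. Write $Z^+-Z^-=LL^*$, and let $B$ consist of the first $\dim U$ rows of $L$. For $0\preceq T\preceq I$, the form $Z=Z^+-LTL^*$ lies in the interval, and $Z|_U=Y^+-BTB^*$.

Let $\tilde H,\tilde V,\tilde\gamma_\pm$ be given by Lemma \ref{red} for the pair $(Y^+,B)$. Then
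\[
\tilde\gamma_++\tilde\gamma_-+\dim\tilde V=r[Y^+,B]=r[Y^+,Y^-]=\rho.
\]
Let $h_1\ge h_2\ge\cdots$ be the eigenvalues of $\tilde H|_{\tilde V}$. In an orthonormal eigenbasis, $(\tilde H-T)|_{\tilde V}$ can be any diagonal matrix whose $i$th entry lies in $[h_i-1,h_i]$. Taking $T=0$ and $T=I$ shows that
\begin{align*}
\#\{i:h_i>0\}&=i_+(Y^+)-\tilde\gamma_+,&\#\{i:h_i<0\}&=i_-(Y^+)-\tilde\gamma_-,\\
\#\{i:h_i>1\}&=i_+(Y^-)-\tilde\gamma_+,&\#\{i:h_i<1\}&=i_-(Y^-)-\tilde\gamma_-.
\end{align*}
We can therefore make the first $p-\tilde\gamma_+$ entries positive, the last $q-\tilde\gamma_-$ negative, and the rest zero. The last assertion holds because each $i$ has $h_i>0$ or $h_i<1$.
\end{proof}

Keep $K_j$, $\kappa$ and $a_2$ as above, and define
\begin{gather*}
S=V_2+V_3,\qquad N=\rad\big((G_2-G_3)|_{V_2\cap V_3}\big),\qquad f=d-\dim(U\cap S),\qquad a_3^-=\pi_-(G_3,V_3;U),\\
b_2=i_-(G_2|_{U_2})+\dim(N\cap K_2)-\kappa,\qquad
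b_3=i_+(G_3|_{U_3})+\dim(N\cap K_3)-\kappa.
\end{gather*}

\begin{theorem}\label{opp}
Assume that the set $\T'$ in {\rm(\ref{Tp})} is nonempty. For integers $p,q$, there is an $X\in\T'$ such that $\phi(X)$ has inertia $(\gamma_++p,\,\gamma_-+q)$ if and only if
\begin{equation}\label{poly2}
b_3\le p\le a_2,\qquad b_2\le q\le a_3^-,\qquad p+q\le\min\{d,\ d+f-\kappa\}.
\end{equation}
The extremal values on $\T'$ are
\begin{align*}
\max r(\phi)&=r[A_1,B_1]-\max\{0,\kappa-f\},&\min r(\phi)&=\gamma_++\gamma_-+b_2+b_3,\\
\max i_+(\phi)&=\gamma_++a_2,&\min i_+(\phi)&=\gamma_++b_3,\\
\max i_-(\phi)&=\gamma_-+a_3^-,&\min i_-(\phi)&=\gamma_-+b_2.
\end{align*}
\end{theorem}

\begin{proof}
Here $Z$ is feasible when $Z\preceq G_2$ on $V_2$ and $Z\succeq G_3$ on $V_3$. In particular $G_2-G_3\succeq0$ on $V_2\cap V_3$. For $x\in N$ we get $G_2[x]=Z[x]=G_3[x]$, and hence
\begin{equation}\label{forced}
Z(x,v_2+v_3)=G_2(x,v_2)+G_3(x,v_3),\qquad x\in N,\ v_j\in V_j.
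\end{equation}
Taking $v_3=-v_2$ in (\ref{K}) shows that $K\subseteq N$. So, for every feasible $Z$,
\begin{equation}\label{K2}
K=\{x\in N\cap U:\ Z(x,\,U\cap S)=0\}.
\end{equation}

\emph{Necessity when $U\subseteq S$.} Let $Z$ be feasible and let $Z|_U$ have inertia $(p,q)$. Lemma \ref{count}(a) gives $p\le a_2$, and (\ref{K2}) gives $p+q\le d-\kappa$.

Let $W$ be the sum of a maximal negative subspace of $G_2|_{U_2}$ and a complement $J$ of $K$ in $N\cap K_2$. Then $\dim W=b_2$, and $Z\preceq G_2\preceq0$ on $W$. Suppose that $x\in W$ lies in the span of the eigenvectors of $Z|_U$ with nonnegative eigenvalues. Then $Z[x]=G_2[x]=0$, so $Z(x,U)=0$ and $x\in J$. By (\ref{K2}), $x=0$. Hence $q\ge b_2$. The bounds $q\le a_3^-$ and $p\ge b_3$ follow by changing signs and exchanging the two LMIs.

\smallskip
\emph{Sufficiency when $U\subseteq S$.} Fix a feasible $Z_0$. Let $J_j$ be a complement of $N\cap K_j$ in $K_j$. Let $T_j$ be a complement of $V_j$ in $S$ that contains a complement of $U_j$ in $U$. Since $J_j\cap N=\{0\}$, there is a Hermitian form $Z_j$ on $S=V_j\oplus T_j$ with
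\[
Z_j=G_j\ \text{ on }V_j,\qquad (Z_j-Z_0)(N,T_j)=0,\qquad Z_j(J_j,T_j)=0.
\]
By (\ref{forced}) and (\ref{K2}), it satisfies $(Z_j-Z_0)(N,S)=0$ and $Z_j(J_j\oplus K,U)=0$. For large $\tau$ put
\[
Z^+=Z_2+\tau\Pi_{V_2},\qquad Z^-=Z_3-\tau\Pi_{V_3},\qquad Y^\pm=Z^\pm|_U.
\]
By Lemma \ref{count}(c), $Z^+-Z^-$ is positive semi-definite on $S$ with radical $N$. Every form that lies between $Z^-$ and $Z^+$ on $S$ is feasible.

Lemma \ref{count}(b) gives $i_+(Y^+)=a_2$. The radical of $Y^+$ contains $J_2\oplus K$, so
\[
i_-(Y^+)\le d-a_2-\dim J_2-\kappa=b_2.
\]
Equality holds by the necessity part. Thus $Y^+$ has inertia $(a_2,b_2)$, and symmetrically $Y^-$ has inertia $(b_3,a_3^-)$. Their common radical lies in $N\cap U$, so it equals $K$ by (\ref{K2}). Lemma \ref{interval} now yields all pairs in (\ref{poly2}). It also gives $a_2+a_3^-\ge d-\kappa$.

\smallskip
\emph{The general case.} The preceding argument applies to $U'=U\cap S$ in place of $U$. This replacement keeps $b_2$, $b_3$ and $\kappa$, and lowers each of $d$, $a_2$ and $a_3^-$ by $f$. So the inertias $(p',q')$ of $Z|_{U'}$ are given by
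\begin{equation}\label{poly3}
b_3\le p'\le a_2-f,\qquad b_2\le q'\le a_3^--f,\qquad p'+q'\le d-f-\kappa.
\end{equation}
They include the two corners $(a_2-f,b_2)$ and $(b_3,a_3^--f)$.

Feasibility involves only $Z|_S$. Forms on $S$ and on $U$ that agree on $U'$ have a common extension to $\C^n$. Hence $Z|_U$ can be any extension of $Z|_{U'}$, and Lemma \ref{extend} shows that (\ref{poly2}) is necessary. Conversely, given (\ref{poly2}), put
\[
p'=\max\{b_3,\,p-f\},\qquad q'=\max\{b_2,\,q-f\}.
\]
This pair satisfies (\ref{poly3}). Indeed, the bound on $p'+q'$ follows from one of the two corners if $p'=b_3$ or $q'=b_2$, and from (\ref{poly2}) otherwise. Lemma \ref{extend} then produces $(p,q)$.

Finally, the corners show that $(a_2,b_2)$, $(b_3,a_3^-)$ and $(b_3,b_2)$ satisfy (\ref{poly2}). The last assertion of Lemma \ref{interval}, applied to $U'$, gives $a_2+a_3^-\ge d+f-\kappa$. The extremal values follow.
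\end{proof}

When $(A_3,B_3)=(A_2,B_2)$, Theorem \ref{opp} gives all inertias under the equation $B_2XB_2^*=A_2$ studied in \cite{LT}.

\begin{corollary}\label{ptime}
For data with rational real and imaginary parts, the polygons {\rm(\ref{poly})} and {\rm(\ref{poly2})} can be computed in polynomial time.
\end{corollary}

\begin{proof}
Every invariant except $c$ needs a bounded number of matrix products, Moore--Penrose inverses, null space computations and inertia computations. For $c$, write $G(t)|_{U_2\cap U_3}$ in a rational basis. The coefficients of its characteristic polynomial are rational polynomials in $t$ of degree at most $n$. All eigenvalues are real, so the signs of these coefficients determine $i_+$ by Descartes' rule. The sign patterns that occur on $(0,1)$ can be listed in polynomial time by real root isolation \cite[Chapter 10]{BPR}.
\end{proof}

\section{Ranks and inertias of the common Hermitian solutions of $X\succeq A_2,\dots,X\succeq A_k$}

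Take $A_1=0$ and all $B_j=I_n$. Then $\phi(X)=-X$, $U=V_j=\C^n$, $G_j=-A_j$ and $\kappa=n-r[A_2,A_3]$. Theorem \ref{main} gives the following.

\begin{corollary}\label{upper}
Over all Hermitian $X$ with $X\succeq A_2$ and $X\succeq A_3$,
\begin{align*}
\max i_-(X)&=\min_{0\le t\le1}i_-(tA_2+(1-t)A_3),\\
\min r(X)&=r[A_2,A_3]-\min\Big\{i_-(A_2)+i_-(E_{A_2}A_3E_{A_2}),\ \ i_-(A_3)+i_-(E_{A_3}A_2E_{A_3}),\\
&\hspace{37mm}\min_{0<t<1}i_-(tA_2+(1-t)A_3)\Big\}.
\end{align*}
\end{corollary}

Three examples of order two show that the new terms are needed.
\begin{enumerate}
\item[(i)] Let $A_2=-A_3={\rm diag}(1,-1)$. Each LMI has a solution of rank one, but all common solutions have rank two. This is detected only at $t=1/2$.

\item[(ii)] Let $A_2={\rm diag}(1,0)$ and $A_3=\left[\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right]$. The minimal rank is again two. Here $c=1$, and the deciding term is $a_2+e_2=0$.

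\item[(iii)] Let $A_2={\rm diag}(0,-1)$ and $A_3={\rm diag}(-1,0)$. Then $X$ can have inertia $(0,0)$ or $(1,1)$, but not $(0,1)$. This pair is excluded only by the bound on $p-q$ in (\ref{poly}).
\end{enumerate}

For three LMIs no efficiently computable analogue of Corollary \ref{upper} exists, unless ${\rm P}=\ER$.

\begin{theorem}\label{hard}
Given symmetric integer matrices $A_2,A_3,A_4$ of order $n$ and an integer $m$, let $\T=\{X\in\CH^n:X\succeq A_2,\ X\succeq A_3,\ X\succeq A_4\}$. Deciding each of the following statements is $\ER$-complete:
\begin{enumerate}
\item[{\rm(a)}] some $X\in\T$ has $i_-(X)\ge m$;
\item[{\rm(b)}] some $X\in\T$ has $i_+(X)\le n-m$;
\item[{\rm(c)}] some $X\in\T$ has $r(X)\le n-m$.
\end{enumerate}
This remains true when the entries are bounded by a fixed polynomial in $n$.
\end{theorem}

\begin{proof}
The constraints can be written as $X-A_j=R_jR_j^*$. A prescribed inertia can be written as $X=F(I_p\oplus(-I_q)\oplus0)F^*$ with $FF'=I$. So all three problems lie in $\ER$.

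Clearly (a) implies (b). Replacing $X$ by its positive part shows that (b) and (c) are equivalent. From an instance of Lemma \ref{Mnev} we shall construct $A_2,A_3,A_4$ and $m$ so that realizability implies (a), and (b) implies realizability.

\smallskip
\emph{Step 1: equations that tolerate errors.} Let $\omega_1,\dots,\omega_s$ be the determinants in Lemma \ref{Mnev}, each multiplied by its prescribed sign. They are homogeneous quadratic forms in $\xi\in{\mathbb R}^{2\nu}$, each with six monomials. The instance is realizable if and only if all $\omega_i(\xi)$ are positive for some $\xi$.

Let $z=(y,\xi,\sigma_0,\dots,\sigma_s)\in{\mathbb R}^h$, where $h=2\nu+s+2$. Choose a prime $m$ with $2h<m\le4h$. Define quadratic forms in $(u,z)\in{\mathbb R}^{1+h}$ by
\[
g_i=\omega_i(\xi)-\sigma_i^2-uy\quad(1\le i\le s),\qquad g_{s+1}=\sigma_0^2-uy,\qquad g_i=0\quad(s+1<i\le m).
\]
Their symmetric matrices have norm at most $8$, and we also regard them as Hermitian forms. They have two properties.
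\begin{enumerate}
\item[(A)] If the instance is realizable, then some real unit vector $z$ has $y>0$ and $g_i[1,z]=0$ for all $i$.
\item[(B)] If some real $z$ has $|g_i[1,z]|<|y|$ for all $i$, then the instance is realizable.
\end{enumerate}
For (A), take a realization $\xi$, put $y=\min_i\omega_i(\xi)$, and solve for the $\sigma_i$. Then replace $(y,\xi,\sigma)$ by $(\lambda^2y,\lambda\xi,\lambda\sigma)$, with $\lambda>0$ chosen to give norm one. For (B), the inequality for $g_{s+1}$ forces $y>0$. The others then give $\omega_i(\xi)>\sigma_i^2\ge0$.

\smallskip
\emph{Step 2: the three matrices.} Put $n=m(h+1)$. Split $x\in\C^n$ into $m$ blocks $(u_k,z_k)\in\C\oplus\C^h$, $1\le k\le m$. Write $z_{k,i}$ for the coordinates of $z_k$, and $y_k=z_{k,1}$.

Let ${\cal E}$ be the set of triples $(k,l,i)$ with $1\le k,l\le m$, $1\le i\le h$ and $l\equiv k+i\pmod m$. Since $m>2h$, each triple has $k\ne l$, and different triples give different unordered pairs $\{k,l\}$. Let $\delta=m^{-C}$, where $C$ is an absolute positive integer fixed at the end. For real $\theta$ define
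\begin{align}
P_\theta[x]={}&\sum_{k=1}^m\Big(10(\theta-k)^2\big(\|z_k\|^2-|u_k|^2\big)+(\theta-k)\,g_k[u_k,z_k]-\delta^2|y_k|^2\Big)\notag\\
&+2\sum_{(k,l,i)\in{\cal E}}(\theta-k)(\theta-l)\,{\rm Re}\big(\bar u_kz_{l,i}-\bar z_{k,i}u_l\big).\label{Ptheta}
\end{align}
Write $P_\theta=Q_0+\theta Q_1+\theta^2Q_2$ and $L=m+1$, and put
\[
A_2=Q_0,\qquad A_3=Q_0+\tfrac12LQ_1,\qquad A_4=Q_0+LQ_1+L^2Q_2.
\]
Then
\begin{equation}\label{bern}
P_\theta=(1-t)^2A_2+2t(1-t)A_3+t^2A_4,\qquad t=\theta/L.
\end{equation}
For $\theta\in\{1,\dots,m\}$ all three weights are at least $L^{-2}$.

The matrices $A_j$ are real symmetric and can be constructed in polynomial time. Multiplying them by $4\delta^{-2}$ makes their entries integers of polynomial size, and does not affect (a)--(c). We work with the unscaled matrices.

\smallskip
\emph{Step 3: realizability implies {\rm(a)}.} Take $z$ from (A). Let $x_k$ have $k$th block $(1,z)$ and all other blocks zero. By (\ref{Ptheta}), for every $\theta$,
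\[
P_\theta[x_k]=-\delta^2y^2,\qquad P_\theta(x_k,x_l)=0\quad(k\ne l).
\]
Hence $A_2,A_3,A_4$ are negative definite on the span $W$ of $x_1,\dots,x_m$. By Lemma \ref{count}(c), $X=-\varepsilon I+\tau\Pi_W$ lies in $\T$ for small $\varepsilon>0$ and then large $\tau$. It has $i_-(X)\ge m$.

\smallskip
\emph{Step 4: {\rm(b)} implies realizability.} After passing to the positive part, we have $X\in\T$ whose null space $W$ has dimension at least $m$. Then $A_j\preceq0$ on $W$. Since $X-A_j\succeq0$, we also have
\begin{equation}\label{null}
x\in W,\ A_j[x]=0\ \Longrightarrow\ A_jx=0.
\end{equation}

For each $k$ choose a nonzero $x_k\in W$ whose $u$-coordinate vanishes in every block other than the $k$th. This imposes only $m-1$ linear conditions. From now on $(u_k,z_k)$ denotes the $k$th block of $x_k$. Let $\hat x_k$ be obtained from $x_k$ by setting the other blocks to zero.

Evaluate (\ref{Ptheta}) at $\theta=k$ and $x=x_k$. The second sum vanishes, because each of its monomials contains either a zero $u$-coordinate or the factor $\theta-k$. For $l\ne k$ we have $10(k-l)^2-8|k-l|-\delta^2\ge1$. With (\ref{bern}), this gives
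\begin{equation}\label{key}
0\ge P_k[x_k]\ge\|x_k-\hat x_k\|^2-\delta^2|y_k|^2.
\end{equation}

We claim that $y_k\ne0$. Otherwise (\ref{key}) gives $x_k=\hat x_k$ and $P_k[x_k]=0$. By (\ref{bern}) and (\ref{null}), $A_jx_k=0$ for all $j$, and so $Q_2x_k=0$. But the $k$th block of $Q_2\hat x_k$ is $10(-u_k,z_k)\ne0$. This proves the claim.

Scale each $x_k$ so that $\|\hat x_k\|^2=2$ and $u_k\ge0$. Put $\rho=\max_k|y_k|$, so that $0<\rho\le\sqrt2$. Write $a\approx b$ when $|a-b|\le m^{O(1)}\delta\rho$. Here the exponent is an absolute constant, independent of the instance and of $C$.

By (\ref{bern}) and (\ref{key}),
\[
0\le-A_j[x_k]\le L^2\delta^2\rho^2,\qquad \|x_k-\hat x_k\|\le\delta\rho.
\]
The Cauchy--Schwarz inequality for $-A_j$ on $W$ gives $A_j(x_k,x_l)\approx0$ for all $k,l$. Since $\|A_j\|\le m^{O(1)}$, also $A_j(\hat x_k,\hat x_l)\approx0$. The same then holds for $Q_1$ and $Q_2$, which are linear combinations of the $A_j$ with bounded coefficients. From (\ref{Ptheta}) we read off
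\begin{align*}
Q_2[\hat x_k]&=20(1-u_k^2),\\
(Q_1+2kQ_2)[\hat x_k]&=g_k[u_k,z_k],\\
Q_2(\hat x_k,\hat x_l)&=u_kz_{l,i}-\bar z_{k,i}u_l\qquad\text{for }(k,l,i)\in{\cal E}.
\end{align*}
Consequently
\begin{equation}\label{approx}
u_k\approx1,\qquad g_k[1,z_k]\approx0,\qquad z_{l,i}\approx\bar z_{k,i}\quad\text{for }(k,l,i)\in{\cal E}.
\end{equation}

Fix $i$. Since $m$ is an odd prime, any block can be reached from any other by an even number, less than $2m$, of steps $k\mapsto k+i\pmod m$. Adding up the errors in (\ref{approx}) gives $z_{k,i}\approx z_{l,i}$ for all $k,l$. One more use of (\ref{approx}) gives $z_{k,i}\approx\bar z_{k,i}$.

Let $z={\rm Re}\,z_1$, with first coordinate $y$. We have shown that $\|z_k-z\|\approx0$ for all $k$. So there is an absolute positive integer $C_0$, independent of $C$, such that
\[
|y|\ge\rho-m^{C_0}\delta\rho,\qquad |g_k[1,z]|\le m^{C_0}\delta\rho\quad\text{for all }k.
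\]
Take $C=C_0+1$. Then $m^{C_0}\delta\le1/3$, so $|g_k[1,z]|\le\rho/3<|y|$ for all $k$. By (B) the instance is realizable.
\end{proof}

Constraints may be repeated, so Theorem \ref{hard} holds for every fixed number of LMIs from three on. Together with Lemma \ref{easy}(b) and Corollary \ref{ptime}, it classifies the complexity of all six extremal values on the set (\ref{T}), for every $k$.

Two related cases are not settled here. One is that of exactly three LMIs which do not all have the same direction. The other is the analogue of Theorem \ref{main} for real symmetric $X$, since Lemma \ref{LiSze} uses the complex field.

\end{document}
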